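# Computing Full Conformal Prediction Sets with the Fewest Fits: Matching Bounds, Loss by Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many times must a model be refitted before its full conformal prediction set is known to a given accuracy? The approximate homotopy of Ndiaye and Takeuchi gives upper bounds that depend on the smoothness of the loss. We prove matching upper and lower bounds, in the worst case over convex regularizers. An $\epsilon$-approximate solution path takes $\Theta(1/\sqrt\epsilon)$ fits for every nontrivial convex loss, smooth or not. For an even differentiable loss and the gradient-based conformity measure, the exact set can be enclosed to tolerance $\delta$ with $O(1/\delta)$ fits if and only if the second derivative of the loss is locally square integrable. With absolute residuals, the cost is two fits per side for least absolute deviation, exponential in the label range for Linex, and unbounded for a smooth asymmetric Huber loss. The lower bounds hold for randomized methods that may solve arbitrary convex problems involving the regularizer.

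## 1 Introduction

Full conformal prediction [16] turns a regression estimator into a prediction set with finite-sample coverage. The set is defined through one model fit for each candidate label of the test point.

Ndiaye and Takeuchi [11] showed that, for convex regularized risk minimization, finitely many fits suffice once an optimization error $\epsilon$ is tolerated. Their homotopy covers a bounded range of labels with $O(1/\sqrt\epsilon)$ fits for a smooth loss and $O(1/\epsilon)$ fits for a Lipschitz loss. For a smooth loss and a gradient-based conformity measure, it also *wraps* the exact set: $O(1/\delta)$ fits give a superset whose extra points miss the conformal threshold by at most $\delta$.

They also show that their step size has the right order for strongly convex losses. That argument concerns schemes that freeze the solution between grid points. It leaves open whether another method does better, whether the slower nonsmooth rates are necessary, and whether wrapping needs smoothness.

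**Contributions.** We answer these questions for methods that reach the regularizer through a solver.

- **Solution path.** For every convex loss we find the optimal number of fits up to universal constants (Proposition 1). The smooth rate of [11] is optimal, and its Lipschitz rate improves to $1/\sqrt\epsilon$.
- **Gradient-based measure.** For every even differentiable loss we give a formula for the cost of wrapping (Proposition 2). Bounded curvature can be weakened to square integrable curvature, and no further. For the loss $|r|^q$ the rate changes at $q=3/2$.
- **Absolute residuals.** Every even convex loss allows a two-sided approximation with $O(1/\delta)$ fits. Piecewise linear ones need only $O(1/\sqrt\delta)$, and every intermediate exponent occurs (Proposition 3). Proposition 4 gives the optimal rates for the classical losses.

All lower bounds come from one construction with two features (Lemma 3). Proofs are in the appendix.

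**Notation.** We write $[n]=\{1,\dots,n\}$. A convex function $\phi$ on $\mathbb R$ has one-sided derivatives $\phi'_\pm$, and $\phi''$ is its second derivative as a measure. We set $\int_0^L(\phi'')^2=\infty$ unless $\phi''$ has a square integrable density on $(0,L)$. The symbol $\asymp$ means equality up to constant factors.

## 2 Background and Problem Setup

The loss is $\ell(a,b)=\phi(a-b)$, where $\phi:\mathbb R\to[0,\infty)$ is convex and $\phi(0)=0$. The regularizer $\Omega:\mathbb R^p\to\mathbb R$ is convex and coercive, and includes the tuning parameter. Given data $(x_i,y_i)_{i\in[n]}$ and a test input $x_{n+1}$, put $u(\beta)=x_{n+1}^\top\beta$ and

$$P(\beta)=\sum_{i=1}^n\phi(y_i-x_i^\top\beta)+\Omega(\beta),\qquad P_z(\beta)=P(\beta)+\phi(z-u(\beta)).$$

We assume that $P$ and each $P_z$ have unique minimizers, $\hat\beta$ and $\hat\beta(z)$. Candidate labels range over $Z=[z_0,z_0+L]$, where $z_0=u(\hat\beta)$. Labels below $z_0$ give the same problem after a reflection.

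**Examples.** The losses named in [11] are the power loss $|r|^q/q$, logcosh $\log\cosh r$, and Linex $e^r-r-1$, written here at unit scale. We also use three others:

- the insensitive loss $(|r|-1)_+$ of support vector regression;
- the Huber loss, whose derivative is $r$ clipped to $[-1,1]$;
- an asymmetric Huber loss, whose derivative is $r$ clipped to $[-1,2]$.

### 2.1 Conformal Prediction

A residual $r$ receives the score $s(r)=|r|$ or, for differentiable $\phi$, the gradient score $s(r)=|\phi'(r)|$. Fix $\alpha\in(0,1)$ such that $n_\alpha=\lceil(1-\alpha)(n+1)\rceil\le n$. Let $Q(z)$ be the $n_\alpha$-th smallest of the training scores $s(y_i-x_i^\top\hat\beta(z))$, and define

$$\Gamma_c=\{z\in Z:\ s\big(z-u(\hat\beta(z))\big)\le Q(z)+c\}.$$

Then $\Gamma_0$ is the exact conformal set within $Z$, with ties resolved in favor of the candidate. We study three tasks.

- *Path:* output a map $z\mapsto\beta(z)$ with $P_z(\beta(z))-\min P_z\le\epsilon$ on $Z$.
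- *Wrapping:* output $S$ with $\Gamma_0\subset S\subset\Gamma_\delta$.
- *Approximation:* output $S$ with $\Gamma_{-\delta}\subset S\subset\Gamma_\delta$.

Wrapping preserves the coverage of $\Gamma_0$, while approximation need not. For a $\nu$-smooth loss, the outer set of [11] is a wrapping with $\delta=4\sqrt{2\nu\epsilon}$, obtained from $O(1+\nu L/\delta)$ fits.

### 2.2 Counting Fits

A method knows the loss and the data, and learns about $\Omega$ only through *fits*. In one fit it chooses any closed proper convex function $G$. It receives a minimizer $\beta$ of $G+\Omega$, if one exists, with the value $\Omega(\beta)$ and subgradients certifying optimality. This covers refitting with other labels, samples or tuning parameters, as well as subgradient and proximal steps. The method must work for every valid choice of answers.

Consider randomized methods that succeed with probability at least $2/3$ on every instance. Let $N_{\rm path}(\epsilon)$, $N_{\rm wrap}(\delta)$ and $N_{\rm app}(\delta)$ be their least worst-case expected number of fits. Clearly $N_{\rm app}\le N_{\rm wrap}$.

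Our upper bounds are deterministic and hold for all $n,p,\alpha$. Our lower bounds hold for each $n,\alpha$, with $p=2$ and strongly convex $\Omega$.

**Existing Approaches.** Exact algorithms are known for ridge regression [13] and the Lasso [7]. Root-finding [12] needs logarithmically many fits, provided the set is an interval. Stability bounds give an outer set from one fit, at a tolerance fixed by the stability of the estimator [9, 14]. Other work gives approximate procedures a coverage guarantee of their own [1]. None of these works determines how the optimal number of fits depends on the loss.

## 3 Homotopy in the Dual Variable

A *state* is a pair $g=(r,t)$ with $t\in\partial\phi(r)$, that is, a residual and its dual variable. States are totally ordered by the coordinatewise order $\preceq$. Two states span a rectangle of *area*

$$\mathcal A(g,g')=(r-r')(t-t')\ge0,$$

which can only grow when the states move apart.

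A *node* is a state $(r,t)$ together with a minimizer $\beta$ of $P-tu$. Its *label* is $z=u(\beta)+r$. By the first-order conditions, $\beta=\hat\beta(z)$, and every $z$ is the label of some node. The same conditions give each training point a state $h_i=(\rho_i,\tau_i)$ with

$$\rho_i=y_i-x_i^\top\beta,\qquad \sum_{i=1}^n\tau_ix_i+tx_{n+1}\in\partial\Omega(\beta).\tag{1}$$

For two nodes, $\Delta$ denotes the second value minus the first.

**Lemma 1.** *Any two nodes satisfy $\sum_i\mathcal A(h_i,h_i')\le\Delta t\,\Delta u$. If $\Delta z>0$, then $\Delta t$, $\Delta r$ and $\Delta u$ are nonnegative.*

The product $\Delta t\,\Delta u$ therefore controls the path between two nodes. The algorithm makes it small.

> **Algorithm 1.**
> 1. Minimize $P$ and $P_{z_0+L}$. This gives nodes with states $(0,0)$ and $(R,t_L)$.
> 2. Cut the arc of states between them into consecutive *cells*. Obtain a node at each cut, with one fit for each new value of $t$. Nodes with equal $t$ share their $\beta$.
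> 3. Let $m_j$ be the increase of $t$ across cell $j$. If $m_j>0$, choose a threshold $E_j\in(0,\infty]$.
> 4. While two consecutive nodes of such a cell have $\Delta t\,\Delta u\ge E_j$, insert a node at the midpoint of their values of $t$.

**Complexity.** The cuts and thresholds depend on the task. One count covers all choices.

**Lemma 2.** *If $K$ cells have $m_j>0$, Algorithm 1 uses at most*

$$2+K+3\Big((L-R)\sum_{j:\,m_j>0}\frac{m_j}{E_j}\Big)^{1/2}\quad\text{fits.}$$

**Lower Bound.** Let $\chi:\mathbb R\to\mathbb R$ be convex; usually $\chi=\phi$. A *ladder* consists of:

- numbers $R\in[0,L)$ and $\kappa>0$;
- states $h_j=(\rho_j,\tau_j)$ of $\chi$, for $0\le j\le J$, with $\rho_j$ strictly monotone in $j$;
- disjoint nonempty open intervals $T_1<\dots<T_J$ inside $(0,\phi'_+(R))$.

*Rung* $j$ joins $h_{j-1}$ to $h_j$. Its width $w_j=|\rho_j-\rho_{j-1}|$ and height $b_j=|\tau_j-\tau_{j-1}|$ must satisfy

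$$b_j\le\kappa|T_j|,\qquad 80\kappa\sum_jw_j\le L-R.\tag{2}$$

The *size* of the ladder is

$$\Lambda=\Big(\frac{L-R}{\kappa}\sum_j\frac1{w_j}\Big)^{1/2}.$$

While the dual variable of the test point runs through $T_j$, a training point may sit at either end of rung $j$. The next lemma hides many such choices in places that no single fit can inspect together.

**Lemma 3.** *Given a ladder, there exist $M\ge\Lambda/18$, rungs $j(k)$, and numbers $u_k\in(0,L-R)$ and $t_k\in T_{j(k)}$, for $k\in[M]$, with the following property. For $\sigma\in\{0,1\}$ write $h_{k,\sigma}=(\rho_{k,\sigma},\tau_{k,\sigma})$ for $h_{j(k)-1+\sigma}$. There are strongly convex functions $\Omega_0$ and $\Omega_{k,\sigma}\ge\Omega_0$ on $\mathbb R^2$ such that:*

*(a) $(t_k,-\tau_{k,\sigma})\in\partial\Omega_{k,\sigma}(u_k,\rho_{k,\sigma})$;*

*(b) all of them have the subgradient $(0,-\tau_0)$ at $(0,\rho_0)$;*

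*(c) the sets $C_k=\{\max_\sigma\Omega_{k,\sigma}>\Omega_0\}$ are pairwise disjoint.*

*Moreover, fix the data and suppose that, for each $k$, no output is correct for both $\Omega_{k,0}$ and $\Omega_{k,1}$. Then every method needs at least $\Lambda/54$ fits in expectation on $\Omega_0$.*

These lemmas settle the path problem.

**Proposition 1.** *Let $\Phi=\max_{0\le R\le L}(L-R)\phi'_+(R)$. For every convex loss and $0<\epsilon\le\Phi/720$,*

$$\frac1{162}\sqrt{\Phi/\epsilon}\ \le\ N_{\rm path}(\epsilon)\ \le\ 3+\frac32\sqrt{\Phi/\epsilon}.$$

*If $\phi$ is $\nu$-Lipschitz, any label interval of length $L$ can also be covered by solving at most $3+12\sqrt{\nu L/\epsilon}$ problems $P_z$, each to accuracy $\epsilon/8$.*

The last statement uses the same inexact fits as [11], where the count is of order $\nu L/\epsilon$.

**Related Works on Approximate Paths.** It is remarked in [11] that the methods of [6, 10] do not apply because $P_z$ is not concave in $z$. The objective $P-tu$ is linear in $t$, which removes this obstacle. The path upper bound is then the classical sandwich argument [15]. Gibbs, Cherian and Candès [5] use the monotonicity of the test point's dual variable in quantile regression. The inequality in Lemma 1 is the usual first step of a stability proof [2].

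Earlier lower bounds count the pieces of regularization paths [4, 6, 8]. Disjoint perturbations of a convex function are familiar from metric entropy [3]. Lemma 3 adapts that idea so that the subgradients can be prescribed along an arbitrary loss.

## 4 Optimal Computation of a Conformal Prediction Set

Set $a=0$ for wrapping and $a=\delta$ for approximation. Both tasks then read $\Gamma_{-a}\subset S\subset\Gamma_\delta$.

Consider a cell whose end states have scores $s^-\le s^+$. Call a state $(\rho,\tau)$ *high* if $s(\rho)\ge s^-+a$, and *low* if $s(\rho)<s^+-\delta$. A number $E>0$ is a *barrier* for the cell if, between any low state and any high state, some state has area at least $E$ to both. If no state is low, we take $E=\infty$.

A ladder with $\chi=\phi$ is *separating* if every state $(r,t)$ with $t\in T_j$ satisfies

$$s(\rho_{j-1})+\delta<s(r)\le s(\rho_j)-a.\tag{3}$$

**Lemma 4.** *(a) If every $E_j$ is a barrier, the nodes of Algorithm 1 determine a correct set $S$. (b) If a separating ladder of size $\Lambda$ exists, the task needs at least $\Lambda/54$ fits.*

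### 4.1 Wrapping with the Gradient-Based Measure

Let $\phi$ be even and differentiable, and let $s=|\phi'|$. For $\eta>0$, let $\varrho_j$ be the least $r\ge0$ with $\phi'(r)=j\eta$, or $\infty$ if there is none. Define

$$W(L,\eta)=\sum_{j\ge1:\ \varrho_j\le L}\frac1{\varrho_j-\varrho_{j-1}}.$$

**Proposition 2.** *For all $L,\delta>0$,*

$$\frac1{100}\sqrt{L\,W(L/250,\,3\delta)}\ \le\ N_{\rm app}(\delta)\ \le\ N_{\rm wrap}(\delta)\ \le\ 3+6\sqrt{L\,W(L,\,\delta/3)}.$$

*Consequently,*

$$N_{\rm wrap}(\delta)\le3+\frac{18}\delta\Big(L\int_0^L(\phi'')^2\Big)^{1/2},\qquad \liminf_{\delta\to0}\delta N_{\rm app}(\delta)\ge\frac1{300}\Big(L\int_0^{L/250}(\phi'')^2\Big)^{1/2}.$$

*In particular, the rate $O(1/\delta)$ holds for every $L$ if and only if $\phi''$ is locally square integrable. For the power loss and fixed $L$, both complexities have order*

$$\delta^{-1}\ \ (q>\tfrac32),\qquad \delta^{-1}\sqrt{\log(1/\delta)}\ \ (q=\tfrac32),\qquad \delta^{-\frac1{2(q-1)}}\ \ (1<q<\tfrac32).$$

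Thus the maximal curvature $\nu$ in the bound $\nu L/\delta$ is replaced by the root mean square curvature. For the logcosh and Huber losses this gives $\sqrt L/\delta$.

### 4.2 Conformal Sets Based on Absolute Residuals

Now let $s(r)=|r|$. The relevant quantity becomes the size of the set on which the loss bends. Let $K_\delta$ count the intervals $[j\delta/2,(j+1)\delta/2)$, for integers $0\le j\le2L/\delta$, that have positive $\phi''$-measure.

**Proposition 3.**

1. *If $\phi$ is even and $\delta\le L$, then $N_{\rm app}(\delta)\le2+8\sqrt{K_\delta L/\delta}\le2+14L/\delta$.*
2. *If $\phi$ is linear on $[0,\infty)$, two fits determine $\Gamma_0$ exactly.*
3. *If $\phi$ is not linear on $[0,L]$, then $\liminf_{\delta\to0}\sqrt\delta\,N_{\rm app}(\delta)>0$.*
4. *For every $L>0$ and $d\in(0,1)$, some even differentiable loss has $N_{\rm app}(\delta)\asymp\delta^{-(1+d)/2}$ as $\delta\to0$.*

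Together with the next result, this reverses the ordering suggested by the bounds of [11]. For two-sided approximation, least squares is among the hardest even losses, and piecewise linear losses are the easiest.

## 5 Rates for Classical Losses

**Proposition 4.** *Let $s(r)=|r|$, $L\ge5$ and $\delta\le\delta_0$. The complexities have the orders below, where $\delta_0$ and the implied constants depend only on the loss.*

| Loss | $N_{\rm app}(\delta)$ | $N_{\rm wrap}(\delta)$ |
|---|---|---|
| Least absolute deviation, pinball | at most $2$ | at most $2$ |
| Insensitive | $\sqrt{L/\delta}$ | $\infty$ |
| Huber | $\sqrt L/\delta$ | $\sqrt L/\delta$ |
| Power with $q>1$, logcosh | $L/\delta$ | $L/\delta$ |
| Linex | $e^L/\delta$ | $e^L/\delta$ |
| Asymmetric Huber | $\infty$ | $\infty$ |

An infinite entry means that no budget works for all regularizers. For the insensitive loss, the cause is exact ties at its kink. For the asymmetric Huber loss, a negative training residual moves freely on a linear piece while the test residual has the same magnitude on a curved piece. That loss is smooth and Lipschitz, so the wrapping guarantee of [11] cannot be extended to absolute residuals for all smooth losses.

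**Scope.** The upper bounds count exact fits, apart from the last statement of Proposition 1. The lower bounds are worst-case, and the strong convexity modulus of the hard regularizers is not bounded below. They do not constrain methods that exploit the formula of a particular penalty, a stability bound, or a distribution on the data.

## 6 Appendix

### 6.1 Proofs

**Proof of Lemma 1.** Apply the monotonicity of $\partial\Omega$ to (1). Since $x_i^\top\Delta\beta=-\Delta\rho_i$, this gives $\sum_i\Delta\tau_i\Delta\rho_i\le\Delta t\,\Delta u$.

Hence $\Delta t\,\Delta u\ge0$, and also $\Delta t\,\Delta r\ge0$. Suppose $\Delta z=\Delta u+\Delta r>0$. If $\Delta t\ne0$, these inequalities force $\Delta t>0$ and $\Delta u,\Delta r\ge0$.

If $\Delta t=0$, the state $(r+\theta'\Delta r,t)$ and the vector $\beta+\theta\Delta\beta$ form a node for all $\theta,\theta'\in[0,1]$. If $\Delta u\,\Delta r<0$, we can choose $\theta,\theta'>0$ with $\theta\Delta u+\theta'\Delta r=0$. This gives a second minimizer of $P_z$, a contradiction. So again $\Delta u,\Delta r\ge0$. ∎

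**Proof of Lemma 2.** For $0<t<t_L$, the function $P-tu$ is a strict convex combination of $P$, which is coercive, and $P-t_Lu$, which is bounded below. So all the fits exist. By Lemma 1, $u$ is nondecreasing along the nodes. Its increments $U_j$ across the cells sum to $L-R$.

Put $X=m_jU_j/E_j$. At depth $l$ of the bisection of cell $j$, a pair of nodes has $\Delta t=2^{-l}m_j$. It is split only if $\Delta u\ge2^lE_j/m_j$. So at most $\min(2^l,2^{-l}X)$ pairs are split at that depth.

If $X<1$, nothing is split. Otherwise, let $y$ be the power of two in $(\sqrt X/2,\sqrt X]$. The number of splits is at most $2y+X/y\le3\sqrt X$. Sum over $j$ and apply Cauchy–Schwarz. Steps 1 and 2 use at most $2+K$ fits. ∎

**Proof of Lemma 3.** The regularizers are built from tangent planes of a saddle function $F(u)-\chi(v)$.

*Step 1: the points.* Put

$$B=\frac{L-R}{40\kappa},\quad \Sigma=\sum_j\frac1{w_j},\quad \theta=\sqrt{\frac B{8\Sigma}},\quad n_j=\Big\lceil\frac\theta{w_j}\Big\rceil,\quad U_j=40\kappa n_j^2w_j.$$

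Since $n_j\le\max(1,2\theta/w_j)$, condition (2) gives $\sum_jn_j^2w_j\le\sum_jw_j+4\theta^2\Sigma\le B$. Thus $\sum_jU_j\le L-R$. Also

$$M:=\sum_jn_j\ge\theta\Sigma=\Lambda/\sqrt{320}\ge\Lambda/18.$$

Lay out consecutive intervals $I_1,\dots,I_J$ of lengths $U_j$, starting at $0$. Let $F$ be a continuous function on their union whose derivative maps the interior of $I_j$ affinely and increasingly onto $T_j$. It is convex.

Place $n_j$ points in the middle third of $I_j$, at spacing $U_j/(3n_j)$. These are the points $u_k$ with $j(k)=j$, and we set $t_k=F'(u_k)$. Add an index $k=0$, with $u_0=t_0=0$ and $h_{0,0}=h_{0,1}=h_0$.

*Step 2: $F$ bends more than $\chi$.* Define

$$D_F(k,l)=F(u_k)-F(u_l)-t_l(u_k-u_l),\qquad D_\chi(h,h')=\chi(\rho)-\chi(\rho')-\tau'(\rho-\rho').$$

We claim that, for distinct $k,l\in\{0,\dots,M\}$ and all $\sigma,\sigma'$,

$$D_F(k,l)>D_\chi(h_{k,\sigma},h_{l,\sigma'})+D_\chi(h_{k,\sigma},h_{k,1-\sigma}).\tag{4}$$

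Suppose first that $k,l\ge1$ belong to the same rung $j$. Each term on the right is at most $b_jw_j$, whereas

$$D_F(k,l)=\frac{|T_j|}{2U_j}(u_k-u_l)^2\ge\frac{40}{18}\kappa|T_j|w_j>2b_jw_j.$$

Otherwise, let $I_i,\dots,I_j$ be the intervals met by the segment between $u_k$ and $u_l$. The segment contains at least a third of each $I_c$, and $F'$ rises linearly by at least $|T_c|/3$ on that part. If $u_l<u_k$, then

$$D_F(k,l)=\int_{u_l}^{u_k}(F'-t_l)\ \ge\ \frac1{18}\sum_{i\le c\le c'\le j}|T_c|\,U_{c'}\ >\ 2\sum_{i\le c\le c'\le j}b_cw_{c'}.$$

The first term on the right of (4) is the integral of $|\chi'-\tau_{l,\sigma'}|$ between the two residuals. On rung $c'$ the integrand is at most $\sum_{i\le c\le c'}b_c$. So this term is at most $\sum_{i\le c\le c'\le j}b_cw_{c'}$. The second term is at most $b_jw_j$, which is one of these summands. This proves (4).

If $u_k<u_l$, the same argument applies with sums over $i\le c'\le c\le j$, and the second term is at most $b_iw_i$.

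*Step 3: the regularizers.* Let $\beta_{k,\sigma}=(u_k,\rho_{k,\sigma})$ and

$$f_{k,\sigma}(u,v)=F(u_k)+t_k(u-u_k)-\chi(\rho_{k,\sigma})-\tau_{k,\sigma}(v-\rho_{k,\sigma}).$$

At the point $\beta_{k,\sigma}$ we have $f_{k,\sigma}-f_{l,\sigma'}=D_F(k,l)-D_\chi(h_{k,\sigma},h_{l,\sigma'})$. Put $\xi=D_\chi(h_{k,\sigma},h_{k,1-\sigma})\ge0$. At that point, by (4),

$$f_{k,1-\sigma}=f_{k,\sigma}+\xi,\qquad f_{l,\sigma'}<f_{k,\sigma}-\xi\quad(l\ne k).$$

So, at $\beta_{k,\sigma}$, the function $f_{k,\sigma}$ strictly exceeds every $f_{l,\sigma'}$ with $l\ne k$. It also strictly exceeds every average of two functions with different first indices.

Add $\zeta\|\beta-\beta_{k,\sigma}\|^2$ to each $f_{k,\sigma}$, with $\zeta>0$ so small that these finitely many strict inequalities persist. Define the strongly convex functions

$$\Omega_0=\max\Big\{f_{0,0},\ \max_{k\ne l,\ \sigma,\sigma'}\tfrac12(f_{k,\sigma}+f_{l,\sigma'})\Big\},\qquad \Omega_{k,\sigma}=\max\{\Omega_0,f_{k,\sigma}\}.$$

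The maximum in $\Omega_{k,\sigma}$ is attained by $f_{k,\sigma}$ at $\beta_{k,\sigma}$, which gives (a). All the maxima are attained by $f_{0,0}$ at $\beta_{0,0}$, which gives (b). If $f_{k,\sigma}$ and $f_{l,\sigma'}$, with $k\ne l$, both exceeded $\Omega_0$ at some point, so would their average. This is impossible, which gives (c).

*Step 4: counting fits.* Fix a solver for $\Omega_0$. If it returns $\beta\notin C_k$, then $\Omega_{k,\sigma}(\beta)=\Omega_0(\beta)$, and therefore $\partial\Omega_0(\beta)\subset\partial\Omega_{k,\sigma}(\beta)$. The entire answer is then valid for $\Omega_{k,\sigma}$. Let the solver for $\Omega_{k,\sigma}$ return it in that case.

Run the method on all instances with the same random seed. Let $H_k$ be the event that the run on $\Omega_0$ receives a point of $C_k$. Outside $H_k$, the runs on $\Omega_{k,0}$ and $\Omega_{k,1}$ coincide, so at most one succeeds. Adding the two success probabilities gives $4/3\le1+\mathbb P(H_k)$.

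By (c), each fit meets at most one $C_k$. The expected number of fits on $\Omega_0$ is thus at least $\sum_k\mathbb P(H_k)\ge M/3\ge\Lambda/54$. ∎

**Proof of Proposition 1.**

*Upper bound.* Run Algorithm 1 with one cell and $E=4\epsilon$. Since $(L-R)t_L\le\Phi$, Lemma 2 gives the count.

Let $z$ lie strictly between the labels of consecutive nodes with vectors $\beta,\beta'$. Put $\beta_\theta=(1-\theta)\beta+\theta\beta'$. Output the $\beta_\theta$, $\theta\in[0,1]$, that minimizes

$$(1-\theta)P(\beta)+\theta P(\beta')+\phi(z-u(\beta_\theta)).$$

This expression is known to the method and is at least $P_z(\beta_\theta)$. By Lemma 1, $u(\hat\beta(z))=u(\beta_\theta)$ for some $\theta$. For this $\theta$, optimality of the two nodes gives

$$P(\hat\beta(z))\ge P(\beta)+\theta t\,\Delta u,\qquad P(\hat\beta(z))\ge P(\beta')-(1-\theta)t'\Delta u.$$

Average these with weights $1-\theta$ and $\theta$. The minimized expression then exceeds $\min P_z$ by at most $\theta(1-\theta)\Delta t\,\Delta u<\epsilon$.

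*Lower bound.* Let $R$ attain $\Phi$, which is possible because $\phi'_+$ is upper semicontinuous. Put $c=\frac32\sqrt\epsilon$. Take $\chi(v)=v^2/2$, one rung from $(-c,-c)$ to $(c,c)$, $T_1=(0,\phi'_+(R))$ and $\kappa=2c/\phi'_+(R)$. Condition (2) becomes $720\epsilon\le\Phi$, and $\Lambda=\frac13\sqrt{\Phi/\epsilon}$.

Let $x_{n+1}=(1,0)$ and let all training inputs be zero. Add $v^2/2$ to every regularizer of Lemma 3, which does not affect Step 4. By (b), $z_0=0$.

Choose a state $(r_k,t_k)$. Then $0\le r_k\le R$, so $z_k=u_k+r_k\in Z$. On instance $(k,\sigma)$, property (a) gives

$$P_{z_k}(u,v)-\min P_{z_k}\ge\tfrac12(v-\rho_{k,\sigma})^2.$$

Since $c>\sqrt{2\epsilon}$, the sign of $v$ in an $\epsilon$-solution determines $\sigma$. Lemma 3 gives the bound.

*Inexact fits.* The function $P_z(\beta)$ is jointly convex, so $V(z)=\min P_z$ is convex. It is also $\nu$-Lipschitz.

For an interval $I$, let $e(I)$ be the gap between the chord of $V$ and $V$ at the midpoint. The gap is at most $2e(I)$ throughout $I$. Also $e(I)\le|I|\,\Delta V'/4$, where $\Delta V'$ is the increase of the right derivative across $I$. Fits at the two ends and the midpoint estimate $e(I)$ to within $\epsilon/8$. Halve $I$ whenever the estimate exceeds $\epsilon/4$.

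A halved interval has $|I|\,\Delta V'>\epsilon/2$. The count in Lemma 2, with $X=4\nu L/\epsilon$, allows at most $6\sqrt{\nu L/\epsilon}$ halvings. Each costs two fits beyond the first three. On a final interval $e(I)\le3\epsilon/8$. By joint convexity, linear interpolation of the end solutions has error at most $7\epsilon/8$. ∎

**Proof of Lemma 4.**

(a) At node labels, and between consecutive nodes with equal $t$, the exact solution is known. There we let $S$ agree with $\Gamma_0$.

Take any other consecutive pair, in a cell with barrier $E$. Flag $i\in[n]$ if its state at the left node has area less than $E$ to some high state. Include the open interval between the two labels in $S$ exactly when at least $n-n_\alpha+1$ indices are flagged.

Let $z$ be in this interval. By Lemma 1, its test score lies in $[s^-,s^+]$. Also, each training state at $z$ has area less than $E$ to its position at the left node.

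If $z\in\Gamma_{-a}$, at least $n-n_\alpha+1$ training states are high at $z$. These indices are flagged, so $z\in S$.

Conversely, no state $h$ has area less than $E$ to both a high and a low state. Indeed, the intermediate state in the definition of a barrier lies between $h$ and one of the two. So flagged indices are not low at $z$. If $z\in S$, then $Q(z)\ge s^+-\delta$, and $z\in\Gamma_\delta$.

(b) Use the regularizers of Lemma 3, with $x_{n+1}=(1,0)$, $x_1=(0,-1)$ and $y_1=0$. Give the other training points input zero. Among them, $n_\alpha-1$ have label $0$ and $n-n_\alpha$ have label $\rho_J$. Up to a constant,

$$P_z(u,v)=\phi(v)+\phi(z-u)+\Omega(u,v).$$

By (3), $s(\rho_j)$ increases with $j$. Hence $Q=s(\rho_j)$ whenever $v=\rho_j$. Property (b) of Lemma 3 gives $z_0=0$ on every instance.

Choose a state $(r_k,t_k)$ and put $z_k=u_k+r_k\in Z$. By property (a), $\hat\beta(z_k)=(u_k,\rho_{k,\sigma})$ on instance $(k,\sigma)$. Condition (3) gives $z_k\in\Gamma_{-a}$ when $\sigma=1$, and $z_k\notin\Gamma_\delta$ when $\sigma=0$. No set is correct for both, so Lemma 3 applies. ∎

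**Proof of Proposition 2.** Write $w_j=\varrho_j-\varrho_{j-1}$.

*Upper bound.* Take $\eta=\delta/3$ and cut at the states $(\varrho_j,j\eta)$ with $0<j\eta<t_L$. In cell $j$, high states have $|\tau|\ge(j-1)\eta$ and low states have $|\tau|<(j-3)\eta$. There are no low states for $j\le3$.

For $j\ge4$, the states $\pm(\varrho_{j-2},(j-2)\eta)$ show that $E_j=\eta\min(w_{j-1},w_{j-2})$ is a barrier. Hence $\sum_jm_j/E_j\le2W$, where $W=W(L,\eta)$. By Cauchy–Schwarz, $W$ has at most $\sqrt{LW}$ terms, so $K\le1+\sqrt{LW}$. Lemmas 2 and 4 give at most $3+(1+3\sqrt2)\sqrt{LW}$ fits.

*Lower bound.* Take $\eta=3\delta$, $R=L/250$ and $\kappa=3$. For $\varrho_j\le R$, put $h_j=(\varrho_j,3j\delta)$ and $T_j=((3j-2)\delta,(3j-1)\delta)$. Conditions (2) and (3) hold with $a=\delta$. Lemma 4 gives the bound, since $\sqrt{249/750}/54>1/100$.

*Curvature.* Let $\psi_\eta$ interpolate $\phi'$ linearly at the points $\varrho_j\le L$ and be constant after the last one. Then

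$$\int_0^L(\psi_\eta')^2=\eta^2W(L,\eta),\qquad |\psi_\eta-\phi'|\le\eta\ \text{ on }[0,L].$$

Cauchy–Schwarz on each piece gives $\eta^2W(L,\eta)\le\int_0^L(\phi'')^2$.

Conversely, $\psi_\eta'\to\phi''$ in distributions on $(0,L)$. Weak compactness and lower semicontinuity of the norm in $L^2$ give $\liminf_{\eta\to0}\eta^2W(L,\eta)\ge\int_0^L(\phi'')^2$, also when the right side is infinite. This is a form of F. Riesz's criterion for a square integrable derivative. Apply the first inequality at $L$ and the second at $L/250$.

*Power loss.* Put $\gamma=1/(q-1)$. Then $\varrho_j=(j\eta)^\gamma$ and $w_j\asymp\eta^\gamma j^{\gamma-1}$, so

$$W(L,\eta)\asymp\eta^{-\gamma}\sum_{1\le j\le L^{q-1}/\eta}j^{1-\gamma}.$$

This has order $\eta^{-2}$, $\eta^{-2}\log(1/\eta)$ or $\eta^{-\gamma}$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. ∎

**Proof of Proposition 3.**

(1) Cut at those states $(j\delta/2,\phi'_-(j\delta/2))$, $j\ge1$, that precede the last node. At most $K_\delta$ cells have $m>0$.

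Such a cell has residual range $[r^-,r^+]$ of length at most $\delta/2$. High states have $|\rho|\ge r^++\delta/2$, and low states have $|\rho|<r^--\delta/2$. The state at the middle value of $t$ in the cell, together with its mirror image, shows that $E=m\delta/4$ is a barrier. Lemmas 2 and 4 give at most $2+K_\delta+6\sqrt{K_\delta L/\delta}$ fits. Finally, $K_\delta\le3L/\delta$.

(2) Perform step 1 of Algorithm 1, and let $\beta_L$ be the second solution. If $R=0$, Lemma 1 shows that every label in $Z$ has test residual zero, so $\Gamma_0=Z$.

If $R>0$, then $t_L$ is the slope of $\phi$ on $[0,\infty)$. So $\beta_L$ forms a node with each state $(r,t_L)$, $0\le r\le R$. It is therefore the exact solution on $[u(\beta_L),z_0+L]$. Smaller labels in $Z$ have test residual zero and belong to $\Gamma_0$.

(3) Choose $0<c_1<c_2<R<L$ with $\mu=\phi''([c_1,c_2])>0$, and let $\delta$ be small. For each interval $[j\delta,(j+1)\delta)$ meeting $[c_1,c_2]$, consider the single rung from $(j-2)\delta$ to $(j+2)\delta$, with slopes $\phi'_-$. Pair it with $T=(\phi'_-(j\delta),\phi'_-((j+1)\delta))$.

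The heights of these rungs sum to at most $4\phi'_+(L)$, and the lengths $|T|$ sum to at least $\mu$. So one of them has $T\ne\emptyset$ and $b\le\kappa|T|$, where $\kappa=4\phi'_+(L)/\mu$. States with $t\in T$ have $r\in[j\delta,(j+1)\delta]$, so (3) holds. For small $\delta$ this is a separating ladder of size $\sqrt{(L-R)/(4\kappa\delta)}$.

(4) Put $R=L/81$. Take the symmetric Cantor set in $[0,R]$ with contraction ratio $2^{-1/d}$. Let $\phi$ be even, with $\phi'$ equal on $[0,\infty)$ to the associated Cantor function. Then $K_\delta=O(\delta^{-d})$, and (1) gives the upper bound.

For the lower bound, take the last generation $g$ whose gaps all exceed $2\delta$. It has $2^g\asymp\delta^{-d}$ intervals, each of length $\asymp\delta$. Let the $\rho_j$ be the midpoints of its gaps, and put $T_j=(\phi'(\rho_{j-1}),\phi'(\rho_j))$. This is a separating ladder with $\kappa=1$.

Each interval of generation $g-2$ contains two whole rungs, which therefore have width $O(\delta)$. So $\sum_j1/w_j$ is at least a constant times $\delta^{-1-d}$, and Lemma 4 concludes. ∎

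### 6.2 Details on the Classical Losses

This section proves Proposition 4. The first row is Proposition 3(2). Elsewhere we use Lemmas 2 and 4, together with $N_{\rm app}\le N_{\rm wrap}$.

**Upper Bounds for Huber, Power, Logcosh and Linex.** Put $\eta=\delta/3$ and cut at the residuals $j\eta$. Define

$$\mu_j^\pm=|\phi'(\pm j\eta)-\phi'(\pm(j-1)\eta)|,$$

so that $m_j\le\mu_j^+$. For wrapping, high states of cell $j$ have $|\rho|\ge(j-1)\eta$ and low states have $|\rho|<(j-3)\eta$. For $j\ge4$ with $m_j>0$, the states at $\pm(j-2)\eta$ give the barrier

$$E_j=\eta\min(\mu^+_{j-1},\mu^+_{j-2},\mu^-_{j-1},\mu^-_{j-2}).$$

- For the power loss, $\mu_j^\pm\asymp\eta^{q-1}j^{q-2}$. For logcosh, $\log\phi''$ is $2$-Lipschitz. In both cases $m_j/E_j=O(1/\delta)$ on $O(L/\delta)$ cells, which gives $O(L/\delta)$ fits.
- For Huber, only $O(1/\delta)$ cells have $m_j>0$, and each has $m_j/E_j\le1/\eta$. This gives $O(\sqrt L/\delta)$.
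- For Linex, $\phi''(r)=e^r$, so $m_j/E_j\le e^{2j\eta}/\eta$. The sum is $O(e^{2R}/\delta^2)$. Since $(L-R)e^{2R}\le e^{2L}$, this gives $O(e^L/\delta)$.

**Lower Bounds for Huber, Power and Logcosh.** Take $\rho_j=3j\delta\le R$. Let $T_j$ be the image under $\phi'$ of the open middle third of rung $j$. Then (3) holds with $a=\delta$.

By the same regularity of $\phi'$, we have $b_j\le\kappa|T_j|$ with $\kappa$ depending only on the loss. For Huber this requires $R\le1$. Choose $R=L/(80\kappa+1)$, capped at $1$ for Huber, so that (2) holds. The size has order $\sqrt{LR}/\delta$, which matches the upper bounds.

**Lower Bound for Linex.** Place the training residual on the flat side of the loss: $\rho_j=-(L-2+3j\delta)$ for $0\le3j\delta\le1$. Let $T_j$ be the image under $\phi'$ of the open middle third of $(|\rho_{j-1}|,|\rho_j|)$, so that (3) holds.

Then $b_j\le3\delta e^{2-L}$ and $|T_j|\ge\delta e^{L-2}$. Take $R=L-1$ and $\kappa=3e^{4-2L}$. Condition (2) holds because $240e^{-6}<1$. The size has order $e^L/\delta$.

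**Insensitive Loss.** Here $K_\delta=1$, so Proposition 3(1) gives the upper bound on $N_{\rm app}$. For the lower bounds take $R=1$ and $T_1=(0,1)$, which forces $r=1$.

For approximation, use the rung from $(1-2\delta,0)$ to $(1+\delta,1)$ with $\kappa=1$. It is separating and has size $\sqrt{(L-1)/(3\delta)}$.

For wrapping, use the rung from $(0,0)$ to $(1,0)$, which satisfies (3) with $a=0$. Its height is zero, so every sufficiently small $\kappa$ satisfies (2). The size tends to infinity as $\kappa\to0$.

**Asymmetric Huber Loss.** Take $R=2$, $T_1=(4/3,5/3)$ and the rung from $(-1,-1)$ to $(-2,-1)$. For $\delta\le1/3$, condition (3) holds with $a=\delta$. The height is again zero, and letting $\kappa\to0$ gives $N_{\rm app}=\infty$. ∎
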